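\documentclass[11pt,letterpaper]{article}
\usepackage{mathpazo,amsmath,amsthm,amssymb,fullpage,boxedminipage,hyperref}

\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\Larger}{\mathsf{Larger}}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{algorithm}[thm]{Algorithm}

\begin{document}

\title{Quantum Speed-ups for Semidefinite Programming\\ from Random Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Brand\~ao and Svore that a quantum computer solves a semidefinite program with $m$ constraints on $s$-sparse $n\times n$ matrices in time $\sqrt{nm}\,s^2\,\mathrm{poly}(\log n,\log m,R,r,1/\delta)$. Here $\delta$ is the error, and $R$ and $r$ bound the primal and dual solutions. The proof gives time $\tilde O(\sqrt{nm}\,s\,(Rr/\delta)^9)$ and an explicit dual solution.

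The algorithm prepares no Gibbs state and simulates no Hamiltonian. It adds one constraint at a time to a matrix $H$, keeping $\tr e^H$ below a threshold fixed in advance. It checks this condition by estimating the bias of a coin that depends on one random eigenvalue of $H$. The analysis rests on the Golden--Thompson inequality, phase estimation and amplitude amplification.
\end{abstract}

\section{Introduction}

Brand\~ao and Svore \cite{BS17} found the first quantum speed-up for semidefinite programs (SDPs). Their algorithm, like its faster successors, chooses its updates from expectation values in a Gibbs state. Much of the work in a complete proof goes into producing that state, or those expectation values, and controlling the errors.

In this paper we show that their speed-up needs neither. It is enough to sample approximate eigenvalues of a sparse matrix, and the eigenvectors can be discarded. The error analysis then reduces to two scalar inequalities.

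\subsection{Semidefinite Programs}

Let $C,A_1,\dots,A_m$ be Hermitian $n\times n$ matrices, $n\ge2$, each with operator norm at most one and at most $s$ non-zero entries per row. Let $b\in\mathbb R^m$. The primal program maximizes $\tr(CX)$ over $X\succeq0$ with $\tr(A_jX)\le b_j$ for all $j$. Its dual is
\begin{equation}\label{dual}
\opt:=\inf\Big\{\,b\cdot y\ :\ \sum_{j=1}^m y_jA_j\succeq C,\ \ y\ge0\,\Big\}.
\end{equation}
As in \cite{BS17}, we take $A_1=I$ and $b_1=R=\max_j|b_j|$, with $R\ge1$. Write $e_j$ for the standard basis of $\mathbb R^m$. The vector $2e_1$ is strictly feasible in (\ref{dual}). So by Slater's theorem, if $\opt$ is finite then it equals the primal value and lies in $[-R,R]$.

The algorithm of \cite{BS17} is a quantum version of the method of Arora and Kale \cite{AK07}. For $b_j\ge1$ and relative error $\delta$ it takes time $\tilde O(\sqrt{nm}\,s^2R^{32}/\delta^{18})$. For additive error $\delta$, put $\gamma=Rr/\delta$, where $r$ bounds the $\ell_1$-norm of an optimal $y$. Van Apeldoorn, Gily\'en, Gribling and de Wolf obtained $\tilde O(\sqrt{nm}\,s^2\gamma^8)$ \cite{AGGW17}. The quantum OR lemma then made the dependence on $n$ and $m$ additive \cite{BKL19,AG19}, leading to $\tilde O((\sqrt m+\sqrt n\,\gamma)s\gamma^4)$. A classical algorithm with time $\tilde O((n+m)s)$ for constant $\gamma$ appeared recently \cite{BDGV26}. For a textbook account of the quantum solvers, see \cite[Chapters 7 and 8]{Nan24}.

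\subsection{Problem Statement}

\noindent\textit{Input Model:} One oracle returns $b_j$. Another, given a matrix, a row $k$ and a number $l\in[s]$, returns the column and value of the $l$-th non-zero entry of that row, or reports that there is none. Both may be queried in superposition. By binary search, $O(\log (2s))$ queries suffice to read a prescribed entry, or to recover $l$ from its column.

\medskip
\noindent\textit{Output:} In \cite{BS17} the output is $\|y\|_1$ and a sample from $y/\|y\|_1$, for a nearly optimal feasible $y$. We output the list of non-zero entries of $y$, which provides both.

\medskip
\noindent\textit{Cost:} Time and circuit size count queries and two-qubit gates. The notation $\tilde O$ hides polylogarithmic factors in $n,m,R,r,1/\delta$ and $1/\zeta$, where $\zeta$ is the allowed failure probability. Input numbers have polylogarithmic length. Random choices and measurements inside a subroutine are made unitary with fresh ancillas. We treat one-qubit rotations as exact: gate errors add up at most linearly, so polylogarithmically many bits of each angle suffice.

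\section{Results}

\subsection{Main Ideas}

The first idea is to work with the values of the potential
\[
F(H):=\ln\tr e^H
\]
instead of its gradient, which is the Gibbs state $\rho_H:=e^H/\tr e^H$. If the dual has a good solution, some single constraint can be added to $H$ while hardly increasing $F$. We look for one by Grover search. Classically, this greedy rule is the method of pessimistic estimators, used by Young \cite{You95} for linear programs and by Wigderson and Xiao \cite{WX08} for matrices, following \cite{AW02}. That one constraint and one Grover search per round suffice when $b_j\ge1$ was observed, for the Arora--Kale oracle, by Ambainis and by Ben-David, Eldar, Garg, Kothari, Natarajan and Wright \cite[footnote 4]{AGGW17}.

The second idea is that $F(H)$ need only be compared with a known threshold $u$. Draw a uniformly random eigenvalue $x$ of $H$, and toss a coin that shows heads with probability $\min(1,e^{x-u})$. Overall, heads has probability $e^{F(H)-u}/n$ if $F(H)\le u$, and at least $1/n$ otherwise. Amplitude estimation separates the cases with about $\sqrt n$ tosses. This is a truncated form of the coin of Poulin and Wocjan \cite{PW09}. To obtain a cost of $\sqrt n$ from such a coin one normally has to locate the edge of the spectrum first. Here the greedy rule supplies the right shift $u$ in advance.

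The eigenvalue is drawn by standard means, which we prove below: the sparse-matrix walk of Childs \cite{Chi10,BC12}, and phase estimation on a product of two reflections \cite{BHMT02,NWZ09}. The ingredients are thus known. Our contribution is to combine them so that Gibbs states are not needed.

\subsection{The Algorithm}\label{sec:alg}

\noindent\textbf{Normalization:} The main theorem of \cite{BS17} assumes $b_j\ge1$ for all $j$, a guess $\alpha\ge1$ for the optimum, and a relative error $\delta$, which we take in $(0,1]$. In this setting put
\begin{equation}\label{defM}
M_j:=\frac12\Big(\frac{C}{\alpha}-\frac{A_j}{b_j}\Big),\qquad \eta:=\frac{\delta}{16R}.
\end{equation}
Each $M_j$ is the average of two $s$-sparse Hermitian matrices of norm at most one, and $\eta\le1/16$.

\medskip
\noindent\begin{boxedminipage}{\linewidth}
\begin{algorithm}[Greedy Algorithm for SDPs]\label{alg}
Set $H_0=0$, $T=\lceil\ln(n)/\eta^2\rceil$ and $u_t=\ln n+7\eta^2t$. For $t=1,\dots,T$:
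\begin{enumerate}
\item Search for an index $j$ with $F(H_{t-1}+\eta M_j)\le u_t$. If none is found, stop and output $\Larger$.
\item Set $j_t=j$ and $H_t=H_{t-1}+\eta M_j$. Only the indices are stored.
\end{enumerate}
Output $\displaystyle y=16\eta\alpha\,e_1+\frac{\alpha}{T}\sum_{t=1}^T\frac{e_{j_t}}{b_{j_t}}$.
\end{algorithm}
\end{boxedminipage}

\medskip
\noindent\textbf{The Search:} Step 1 is a Grover search that uses the coin above. Brand\~ao and Svore also state their bound in terms of arbitrary Gibbs samplers, which may be much faster on special instances. To recover that form too, we give a second implementation of Step 1. Its cost involves the costs $G_M$ and $G_h$ of their two kinds of sampler and the time $T_{\mathrm{Meas}}$ to estimate an expectation value. Section \ref{sec:gibbs} defines these.

\begin{thm}\label{main}
Let $b_j\ge1$ for all $j$, $\alpha\ge1$ and $0<\delta\le1$. With probability at least $1-\zeta$, either Algorithm \ref{alg} outputs $\Larger$ and $\opt\ge\alpha$, or it outputs a dual feasible $y$ with $b\cdot y=(1+\delta)\alpha$. It runs in time
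\begin{enumerate}
\item[(i)] $\tilde O\big(\sqrt{nm}\,s\,R^9/\delta^9\big)$, given only the input oracles;
\item[(ii)] $\tilde O\big((R^6/\delta^4)\,G_hG_M+(R^2/\delta^2)\,T_{\mathrm{Meas}}\big)$, given Gibbs samplers.
\end{enumerate}
\end{thm}

Taking $\zeta=\exp(-\log^\xi(nm))$ for a constant $\xi>0$ meets the failure bound of \cite{BS17}. Part (i) then implies their bound $\tilde O(\sqrt{nm}\,s^2R^{32}/\delta^{18})$ \cite[Corollary 5]{BS17}. Part (ii) is the statement of \cite[Theorem 4]{BS17} for our algorithm; the two coefficients there are $R^{21}/\delta^{11}$ and $R^{13}/\delta^5$.

A different choice of the $M_j$, given in Appendix \ref{app}, removes the normalization.

\begin{cor}\label{general}
Let $b_j\in[-R,R]$ be arbitrary, and suppose (\ref{dual}) has an optimal solution of $\ell_1$-norm at most a known $r\ge1$. For $0<\delta\le1$, a dual feasible $y$ with $b\cdot y\le\opt+\delta$ can be found with probability at least $1-\zeta$ in time $\tilde O(\sqrt{nm}\,s\,(Rr/\delta)^9)$.
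\end{cor}

\subsection{Discussion and Open Questions}

The proof in \cite{BS17} uses the matrix multiplicative weights regret bound, a quantitative Jaynes principle, the matrix Hoeffding inequality, a perturbation bound for Gibbs states, sparse Hamiltonian simulation and the Gibbs sampler of \cite{PW09}. Part (i) keeps only the one-step inequality behind the regret bound and the coin behind the sampler.

The shortest earlier route we know combines one-constraint updates \cite{AGGW17,BKL19,BKF22} with Grover search. Its classical half is about as short as ours. Its quantum half must still estimate $\tr(A_j\rho_H)$. In \cite{AGGW17}, which is closest to our approach, this takes a theorem on implementing smooth functions of a Hamiltonian, a generalized minimum-finding routine for the extreme eigenvalue, and a data structure for sums of sparse matrices, each with its own appendix. In \cite{BKL19,BKF22} a Gibbs sampler and Hamiltonian simulation are invoked as subroutines. The three lemmas of Section \ref{sec:test} replace all of this.

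Our bound is weaker than that of \cite{AG19}, and we do not revisit the separate lower bound of \cite{BS17}. The additive dependence $\sqrt n+\sqrt m$ in \cite{BKL19,AG19} comes from reusing a Gibbs state for many constraints. We do not know whether it can be reached by sampling eigenvalues alone.

\section{Analysis of the Greedy Algorithm}\label{sec:greedy}

Here and in Section \ref{sec:test} we use only the two properties stated after (\ref{defM}). Consider the condition
\begin{equation}\tag{$*$}\label{star}
\sum_j w_jM_j\preceq0\quad\text{for some probability vector } w.
\end{equation}

\begin{lem}\label{step}
For every Hermitian $H$ and every $j$,
\[
F(H+\eta M_j)\le F(H)+\eta\tr(M_j\rho_H)+\eta^2.
\]
If \eqref{star} holds, then $\tr(M_j\rho_H)\le0$ for some $j$.
\end{lem}

\begin{proof}
The Golden--Thompson inequality states that $\tr e^{A+B}\le\tr(e^Ae^B)$ for Hermitian $A,B$ \cite[Section IX.3]{Bha97}. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $e^{\eta M_j}\preceq(1+\eta^2)I+\eta M_j$. Therefore
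\[
\tr e^{H+\eta M_j}\le\big(1+\eta\tr(M_j\rho_H)+\eta^2\big)\tr e^H,
\]
and the first claim follows on taking logarithms. The second holds because $\sum_jw_j\tr(M_j\rho_H)\le0$.
\end{proof}

Call the search in Step 1 \emph{correct} if any index it returns satisfies the inequality of Step 1, and it does return an index when \eqref{star} holds. Since $F(H_0)=u_0$, we have $F(H_t)\le u_t$ for as long as the searches are correct.

\begin{lem}\label{greedy}
Suppose all searches are correct. If the algorithm outputs $\Larger$, then \eqref{star} fails. Otherwise $\frac1T\sum_{t=1}^TM_{j_t}\preceq8\eta I$.
\end{lem}

\begin{proof}
The first claim holds by definition. For the second, $\lambda_{\max}(H_T)\le F(H_T)\le\ln n+7\eta^2T\le8\eta^2T$. Divide by $\eta T$.
\end{proof}

\section{Implementing the Threshold Test}\label{sec:test}

A \emph{test} is a circuit that acts on an input state and on ancillas in state $\ket0$, and then accepts or rejects according to one measured qubit. Its \emph{operator} is the Hermitian matrix $E$ such that each input $\psi$ is accepted with probability $\bra\psi E\ket\psi$. For a test without input, $E$ is a number, and the next lemma is ordinary amplitude estimation.

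We use phase estimation in the following form \cite[Section 5.2]{NC00}. Given an eigenvector of a unitary $U$ with eigenvalue $e^{i\phi}$, it makes $O(1/\kappa)$ controlled calls to $U$ and leaves the eigenvector intact. With probability at least $3/4$ it returns $\hat\phi$ within $\kappa$ of $\phi$ modulo $2\pi$.

\begin{lem}\label{estimate}
Given a test with operator $E$, there is a circuit with the following property that calls the test and its inverse $O(\kappa^{-1}\log(1/\nu))$ times. On an eigenvector of $E$ with eigenvalue $q$, it outputs a number in $[0,1]$ that is within $\kappa$ of $\sqrt q$ with probability at least $1-\nu$.
\end{lem}

\begin{proof}
Let $V$ be the unitary of the test, $\Pi$ the projector onto acceptance, and $\Delta=I\otimes\ket0\bra0$. Consider the reflections $P=2\Delta-I$ and $Q=2V^\dagger\Pi V-I$. If $E\psi=q\psi$ and $v=\psi\otimes\ket0$, then $Pv=v$ and $\Delta Qv=(2q-1)v$. So $U=PQ$ satisfies
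\[
(U+U^\dagger)v=(P+I)Qv=2(2q-1)v.
\]
Hence $v$ is a combination of orthogonal eigenvectors of $U$ whose phases all satisfy $\cos\phi=2q-1$, that is, $|\cos(\phi/2)|=\sqrt q$. Run phase estimation $O(\log(1/\nu))$ times and output the median of the values $|\cos(\hat\phi/2)|$. This succeeds with probability at least $1-\nu$ on each of those eigenvectors. They are left intact, so they do not interfere, and the same bound holds on $v$.
\end{proof}

\begin{lem}\label{sparse}
Given oracle access to an $s$-sparse Hermitian $A$ with $\|A\|\le1$, there is a test of size $\tilde O(1)$ with operator $\frac12(I+A/s)$.
\end{lem}

\begin{proof}
Let $f(k,l)$ be the column of the $l$-th non-zero entry of row $k$, or $n+l$ if there is none. Extend $A$ by zeros to indices up to $n+s$, and define
\[
W\ket k=\frac1{\sqrt s}\sum_{l=1}^s\ket{k,f(k,l)}\quad(k\in[n]),\qquad
S=\sum_{k,i}A_{ki}\,\ket{k,i}\bra{i,k}.
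\]
Then $S$ is Hermitian and $\bra kW^\dagger SW\ket i=A_{ki}/s$. The test applies the isometry $W$ and then the measurement $\{\frac12(I\pm S)\}$, accepting on the outcome $+$.

To apply $W$, prepare a uniform superposition over $l$, compute $f(k,l)$, and erase $l$ by binary search. The matrix $S$ is block diagonal, with one block of size at most two and norm $|A_{ki}|\le1$ for each unordered pair $\{k,i\}$. So it suffices to measure the unordered pair, read $A_{ki}$, and perform a two-outcome measurement on the one qubit that remains.
\end{proof}

\begin{lem}\label{threshold}
Let $H=\eta(M_{j_1}+\dots+M_{j_t})$ with $1\le t\le T$, and let $u\in\mathbb R$. There is a circuit of size $\tilde O(\sqrt n\,s\,\eta^{-7}\log(1/\nu))$ that reads $j_1,\dots,j_t$ and, with probability at least $1-\nu$, accepts if $F(H)\le u-6\eta^2$ and rejects if $F(H)>u$.
\end{lem}

\begin{proof}
Write $\theta=\eta^2\le1/256$, and let $x_1,\dots,x_n$ be the eigenvalues of $H$.

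\smallskip
\noindent\textit{Estimating an eigenvalue.} The matrix $H/(\eta t)$ is the average of $2t$ matrices to which Lemma \ref{sparse} applies. Choosing one at random and running its test gives a test of size $\tilde O(T)$ with operator $\frac12(I+H/(\eta ts))$. An eigenvalue $q$ of this operator corresponds to the eigenvalue $\eta ts(2q-1)$ of $H$. Apply Lemma \ref{estimate} with $\kappa=\eta/(4ts)$ and square the result, which gives $q$ to within $2\kappa$. We obtain a circuit of size $\tilde O(sT^2/\eta)=\tilde O(s\eta^{-5})$ that, on the $i$-th eigenvector of $H$, outputs $\hat x$ with $|\hat x-x_i|\le\theta$, except with probability $\theta/n$.

\smallskip
\noindent\textit{The coin.} Run this circuit on a uniformly random basis state, and declare heads with probability $\min(1,e^{\hat x-u})$. Let $p$ be the overall probability of heads. The input state $I/n$ is also the uniform mixture of the eigenvectors of $H$. So if $F(H)\le u-6\theta$, then
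\[
np\le\theta+\sum_ie^{x_i+\theta-u}\le\theta+e^{-5\theta}\le1-3\theta.
\]
If $F(H)>u$, then $\sum_i\min(1,e^{x_i-u})\ge\min(1,\sum_ie^{x_i-u})=1$, and so
\[
np\ge-\theta+e^{-\theta}\sum_i\min(1,e^{x_i-u})\ge1-2\theta.
\]

\noindent\textit{Estimating the bias.} The two resulting bounds on $\sqrt p$ differ by at least $\theta/(2\sqrt n)$. Apply Lemma \ref{estimate} again, now to the coin and with $\kappa=\theta/(5\sqrt n)$. Accept if the estimate is below the midpoint of the two bounds. This uses the coin $O(\sqrt n\,\eta^{-2}\log(1/\nu))$ times.
\end{proof}

\section{The Quantum Algorithm: Correctness and Complexity}

\subsection{Proof of Theorem \ref{main}(i)}\label{sec:proof}

\noindent\textit{Correctness:} Assume all searches are correct. Suppose some dual feasible $z$ has $b\cdot z\le\alpha$. Increasing $z_1$ preserves feasibility, so we may assume $b\cdot z=\alpha$. Then $w_j=b_jz_j/\alpha$ is a probability vector, and
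\[
\sum_jw_jM_j=\frac1{2\alpha}\Big(C-\sum_jz_jA_j\Big)\preceq0.
\]
Thus \eqref{star} holds. By Lemma \ref{greedy}, the output $\Larger$ therefore implies $\opt\ge\alpha$.

If instead the algorithm outputs $y$, multiplying the bound of Lemma \ref{greedy} by $2\alpha$ gives
\[
C-\frac\alpha T\sum_{t=1}^T\frac{A_{j_t}}{b_{j_t}}\preceq16\eta\alpha I.
\]
Since $A_1=I$, this says that $y$ is feasible. Its value is $16\eta\alpha R+\alpha=(1+\delta)\alpha$.

\medskip
\noindent\textit{The Search:} We use amplitude amplification in the following form \cite[Section 2]{BHMT02}. Let a circuit accept with probability $\sin^2\varphi$. A run with $k$ Grover iterations calls the circuit and its inverse $2k+1$ times. It multiplies the probability of each accepting outcome by $\sin^2((2k+1)\varphi)/\sin^2\varphi\le(2k+1)^2$. Given $q_0$, a suitable random sequence of runs with at most $K=O(q_0^{-1/2}\log(1/\nu))$ calls in total finds an accepting outcome with probability at least $1-\nu$, provided $\sin^2\varphi\ge q_0$.

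In round $t$, apply this with $q_0=1/(2m)$ to the circuit that picks $j\in[m]$ uniformly and runs Lemma \ref{threshold} on $H_{t-1}+\eta M_j$ with $u=u_t$. Return the index $j$ of the first accepting outcome, if any. Take $\nu\le1/2$, and assume the earlier searches were correct. There are two ways to fail.
\begin{itemize}
\item \emph{No index is returned although \eqref{star} holds.} By Lemma \ref{step}, some $j$ has $F(H_{t-1}+\eta M_j)\le u_{t-1}+\eta^2=u_t-6\eta^2$. The circuit then accepts with probability at least $(1-\nu)/m\ge q_0$, so this failure has probability at most $\nu$.
\item \emph{An index with $F(H_{t-1}+\eta M_j)>u_t$ is returned.} Before amplification, the accepting outcomes with such an index have total probability at most $\nu$. Summing over the runs, this failure has probability at most $K^2\nu$.
\end{itemize}
So all searches are correct except with probability $T(K^2+1)\nu$. This is at most $\zeta$ for some $\nu$ with $\log(1/\nu)=O(\log(mT/\zeta))$.

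\medskip
\noindent\textit{Run-time Analysis:} There are $T=\tilde O(\eta^{-2})$ rounds. Each makes $\tilde O(\sqrt m)$ calls to a circuit of size $\tilde O(\sqrt n\,s\,\eta^{-7})$. The total is $\tilde O(\sqrt{nm}\,s\,\eta^{-9})$. \qed

\subsection{Proof of Theorem \ref{main}(ii)}\label{sec:gibbs}

We first state the black-box model of \cite{BS17}. Put $\omega=\eta/(2R)=\delta/(32R^2)$, which is coarser than the accuracies required there. In round $t$, write $\rho=\rho_{H_{t-1}}$. We are given three subroutines.
\begin{itemize}
\item A sampler prepares a state $\tilde\rho$ with $\|\tilde\rho-\rho\|_1\le\omega$, at cost $G_M$.
\item An estimator finds $\tr(A_j\tilde\rho)$ or $\tr(C\tilde\rho)$ to within $\omega$ from $\tilde O(\omega^{-2})$ copies of $\tilde\rho$, in time $T_{\mathrm{Meas}}$.
\item A second sampler draws $j$, up to error $\omega$ in $\ell_1$, with probability proportional to $e^{\lambda a_j+\mu b_j}$. Here $\lambda,\mu$ are given reals and $a_j$ is $\tr(A_j\tilde\rho)$ rounded to within $\omega$. It makes $G_h$ queries to the exponents, and each query is charged $\tilde O(\omega^{-2})$ copies of $\tilde\rho$.
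\end{itemize}
Each cost is the maximum over the Hamiltonians that the algorithm meets. As in \cite{BS17}, the model assumes that the second sampler works when its queries are answered by estimation. Part (i) makes no such assumption.

The correctness argument above is unchanged, so we only need a correct search. Put
\[
v_j:=\tr(A_j\rho)-\frac{b_j}{\alpha}\tr(C\rho)=-2b_j\tr(M_j\rho).
\]
Compute an estimate $c$ of $\tr(C\tilde\rho)$, and let $\hat v_j=a_j-b_jc/\alpha$. Then $|\hat v_j-v_j|\le2\omega(1+R)\le2\eta$. Use the second sampler to draw $j$ with probability proportional to $e^{\beta\hat v_j}$, where $\beta=\ln(4m)/\eta$. Use the estimator to find $v_j$ to within $2\eta$, and return $j$ if the result is at least $-7\eta$. Give up after $O(\log(T/\zeta))$ draws. By taking medians, we may assume that all estimates are accurate, except with total probability $\zeta/2$.

A returned index has $v_j\ge-9\eta$, hence $\tr(M_j\rho)\le9\eta/2$. By Lemma \ref{step} it raises $F$ by less than $7\eta^2$, as required.

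If \eqref{star} holds, then $\max_jv_j\ge0$ by Lemma \ref{step}, so $\max_j\hat v_j\ge-2\eta$. The indices with $\hat v_j<-3\eta$ then have total Gibbs probability at most $me^{-\beta\eta}=1/4$. So with probability at least $1/2$ a draw has $v_j\ge-5\eta$ and is returned. The chance of wrongly giving up in some round is thus at most $\zeta/2$.

A round costs $\tilde O(\omega^{-2}G_hG_M+T_{\mathrm{Meas}})$, and there are $\tilde O(R^2/\delta^2)$ rounds. \qed

\appendix
\section{Arbitrary $b_j$}\label{app}

\begin{proof}[Proof of Corollary \ref{general}]
We use the standard device of storing the objective in one extra diagonal entry. Put $A_0=0$, $b_0=0$, $e_0=0$ and $\eta=\delta/(64Rr)$. For a guess $\alpha\in[-R,R]$ and $j=0,\dots,m$, let
\[
M_j=\frac12\left[\frac1r\begin{pmatrix}C&0\\0&-\alpha/R\end{pmatrix}-\begin{pmatrix}A_j&0\\0&-b_j/R\end{pmatrix}\right].
\]
Again each $M_j$ is the average of two $s$-sparse Hermitian matrices of norm at most one, and $\eta\le1/16$. So the loop of Algorithm \ref{alg}, in dimension $n+1$ and with the search of Section \ref{sec:proof}, takes time $\tilde O(\sqrt{nm}\,s\,\eta^{-9})$.

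As $w$ ranges over probability vectors on $\{0,\dots,m\}$, the vector $z=r\sum_jw_je_j$ ranges over all $z\ge0$ with $\|z\|_1\le r$, and
\[
2r\sum_{j=0}^mw_jM_j=\begin{pmatrix}C-\sum_jz_jA_j&0\\0&(b\cdot z-\alpha)/R\end{pmatrix}.
\]
Hence \eqref{star} holds if $\opt\le\alpha$, and the output $\Larger$ implies $\opt>\alpha$. If the loop finishes, take $z=\frac rT\sum_te_{j_t}$. By Lemma \ref{greedy} the matrix above is at most $16r\eta I$. So $y=z+16r\eta\,e_1$ is feasible, and $b\cdot y\le\alpha+32Rr\eta=\alpha+\delta/2$.

Now bisect. Maintain numbers $\alpha_-,\alpha_+$ and a feasible $y$ with $\opt\ge\alpha_-$ and $b\cdot y\le\alpha_++\delta/2$, starting from $\alpha_\pm=\pm R$ and $y=e_1$. A run at the midpoint halves $\alpha_+-\alpha_-$. After $\lceil\log_2(4R/\delta)\rceil$ runs this difference is at most $\delta/2$, so $b\cdot y\le\opt+\delta$. Divide the failure probability $\zeta$ equally among the runs.
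\end{proof}

\end{document}
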